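# Counting Token Pairs: Optimal Size-Generalization Bounds for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer trained on small point clouds or graphs is often applied to much larger ones. Alokhina and Li bounded the resulting generalization error uniformly over Lipschitz Transformers. For $m$ training inputs from $\Gamma$ classes, each with at least $N$ tokens sampled from a $D$-dimensional space, their bound is $\tilde O(N^{-1/(D+2)})+2^\Gamma/\sqrt m$ plus a positional-encoding error. Under the same assumptions, we show that the optimal rate is
$$\sqrt{\Gamma/m}\;+\;N^{-1/2}\;+\;\big(\Gamma/(mN^2)\big)^{1/(2D)}$$
plus the positional-encoding error. The dimension acts only through $mN^2/\Gamma$, the number of query–key pairs per class in the whole training set. For $D\le3$ it does not affect the rate at all. The constants are polynomial in the Lipschitz parameters and independent of the width. We prove a matching lower bound for every term.

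## 1 Introduction

The parameters of a Transformer (Vaswani et al., 2017) do not depend on the number of tokens, so it can be trained at one input size and used at another. If its accuracy survives this change, it is said to exhibit *size generalization*.

For geometric data, it is natural to model inputs of different sizes as samples of one continuous object. This approach was developed for graph neural networks, including message passing networks (MPNNs), by Ruiz et al. (2020) and Maskey et al. (2022, 2024). Alokhina and Li (2025) extended it to Transformers with relative positional encodings. They bounded the difference between the output on $n$ tokens and the continuous output by $\tilde O(n^{-1/(D+2)})$, uniformly over a Lipschitz class, and deduced a generalization bound of the same order.

Faster rates are known, and they are of two kinds. Transport arguments give about $n^{-1/D}$ (Levin et al., 2025; Porras-Valenzuela et al., 2026). A model fixed before the tokens are drawn achieves $n^{-1/2}$ (Bohbot et al., 2025; Levin and Chandrasekaran, 2026).

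Learning lies between these two situations. A trained model depends on the data, so the second rate does not apply. But the learner chooses one model for all $m$ training inputs, while the first rate allows a different worst-case model for each input. We determine how much is gained from this constraint.

**Main Contribution.** We find the worst-case output error, averaged over $m$ inputs of $n$ tokens, up to constant factors. For $D\ne2$ it is
$$n^{-1/2}+(mn^2)^{-1/(2D)},$$
apart from the positional-encoding error. The two known rates are the endpoints $m=1$ and $m=\infty$. From this we derive the generalization bound in the abstract and show that none of its terms can be improved.

For example, take $D=3$ and a target error $\epsilon$. The bound of Alokhina and Li asks for about $\epsilon^{-5}$ tokens per input, and a transport bound asks for $\epsilon^{-3}$. We show that $\epsilon^{-2}$ tokens and $\Gamma\epsilon^{-2}$ inputs are sufficient, and necessary in the worst case.

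## 2 Preliminaries

We use the setting of Alokhina and Li (2025). Vector norms are Euclidean, and $B_r(x)$ is an open ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the dimension $D$. For a measure $\lambda$ we write $\lambda\phi=\int\phi\,d\lambda$. The softmax average of $\phi$ with logit function $g$ is
$$\lambda^g\phi=\frac{\lambda(e^g\phi)}{\lambda(e^g)}.$$

**The Data Model.** A *continuous tokenset* $\mathcal T=((\chi,\operatorname{dist},\mu),\mathrm f)$ consists of a metric space, a Borel probability measure on it, and a feature map $\mathrm f:\chi\to\mathbb R^{d_h}$. A *sampled tokenset* $T\sim_n\mathcal T$ consists of independent tokens $X_1,\dots,X_n\sim\mu$ and their features. Its empirical measure is $\hat\mu=\frac1n\sum_b\delta_{X_b}$.

**Relative Positional Encodings.** A relative positional encoding (RPE) assigns a vector $\mathsf p_{\mathcal T}(x,y)\in\mathbb R^{d_p}$ to each pair of points of $\chi$, and a vector $\mathsf p_T(b,b')$ to each pair of sampled tokens. The latter may depend on the whole sample and on further randomness, such as the edges of a random graph. Its error is
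$$\Delta(T)=\max_{b,b'}\|\mathsf p_T(b,b')-\mathsf p_{\mathcal T}(X_b,X_{b'})\|.$$

**The Transformer Architecture.**

**Definition 1 (Transformer).** A $K$-layer Transformer $\Theta$ is specified by maps $\mathsf{logit}^{(k)}:\mathbb R^{2d_h+d_p}\to\mathbb R$ and $\mathsf v^{(k)}:\mathbb R^{d_h}\to\mathbb R^{d_h}$ for $0\le k<K$, and $\mathsf{pool}:\mathbb R^{d_h}\to\mathbb R^{d_{out}}$. Its *run* on a probability measure $\lambda$ with RPE $\mathsf p$ starts from $h^{(0)}=\mathrm f$ and computes
$$g^{(k)}_x(y)=\mathsf{logit}^{(k)}\big(h^{(k)}(x),h^{(k)}(y),\mathsf p(x,y)\big),\qquad h^{(k+1)}(x)=\lambda^{g_x^{(k)}}\big(\mathsf v^{(k)}\circ h^{(k)}\big).$$
The output is $\mathsf{pool}(\lambda h^{(K)})$. We write $\Theta(\mathcal T)$ for the output on $(\mu,\mathsf p_{\mathcal T})$. We write $\Theta(T)$ for the output on the uniformly weighted sampled tokens with RPE $\mathsf p_T$.

**Supervised Learning.** There are $\Gamma$ labelled continuous tokensets $(\mathcal T_\gamma,y_\gamma)$, with class probabilities $\nu_\gamma$. Each of $m$ independent training examples is produced by drawing a class $\gamma_i\sim\nu$, an independent size $n_i\ge N$ from a law $P_{\ge N}$, and then $T_i\sim_{n_i}\mathcal T_{\gamma_i}$. The loss $\mathcal L$ is bounded, and Lipschitz in its first argument. Put
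$$R_{\rm emp}(\Theta)=\frac1m\sum_{i=1}^m\mathcal L(\Theta(T_i),y_{\gamma_i}),\qquad R_n(\Theta)=\mathbb E_{\gamma\sim\nu}\,\mathbb E_{T\sim_n\mathcal T_\gamma}\,\mathcal L(\Theta(T),y_\gamma).$$
Let $R_\infty$ be the risk on the continuous tokensets, and let $R_{\exp}=\mathbb E_{n\sim P_{\ge N}}R_n$. We study the *size-generalization gap*
$$\operatorname{Gap}=\sup_{\Theta\in\mathcal H}\ \sup_{N\le n\le\infty}|R_{\rm emp}(\Theta)-R_n(\Theta)|,$$
with $\mathcal H$ as defined below. Alokhina and Li compare $R_{\rm emp}$ with $R_{\exp}$ in their main text, with $R_\infty$ in their appendix, and with the risk on larger inputs in their experiments. The gap dominates all three differences.

## 3 Main Results

**Assumptions.** The next two definitions are those of Alokhina and Li. We impose their measure condition only for $r\le1$.

**Definition 2 (Admissible tokenset).** Let $C_\chi\ge1$ and $D>0$. The tokenset $\mathcal T$ is *admissible* if $\|\mathrm f(x)\|\le1$ for all $x$, $\mathrm f$ is $L_{\rm f}$-Lipschitz, and
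$$\mu(B_{r/2}(x))\ge r^D/C_\chi\qquad\text{for all }x\in\chi,\ 0<r\le1.$$

**Definition 3 (Hypothesis class).** Fix $K\ge1$ and an RPE such that $\mathsf p_{\mathcal T}$ is $L_{\mathsf p}$-Lipschitz in each argument. The class $\mathcal H$ contains all $K$-layer Transformers whose logit, value and pooling maps have Lipschitz constants at most $L_{\mathsf a}$, $L_{\mathsf v}$ and $L_{\mathsf{pool}}$, and which satisfy $\mathsf v^{(k)}(0)=0$. Enlarging the class if necessary, we take $L_{\mathsf a},L_{\mathsf v}\ge1$.

Let $\Delta_n$ be an upper bound on $\mathbb E\Delta(T)$ for samples with at least $n$ tokens. The $(\rho,R)$-stable encodings of Alokhina and Li have $\Delta_n=O(Rn^{-\rho}\log n)$; see Section 4.1.

**Main Theorems.** The rate is
$$\psi_D(n,m)=\frac1{\sqrt n}+\begin{cases}0,&D<2,\\ (mn)^{-1/2}\log n,&D=2,\\ (mn^2)^{-1/(2D)},&D>2.\end{cases}$$
The constants are
$$S=1+L_{\rm f}+2L_{\mathsf p},\qquad\Lambda=2^{K-1}L_{\mathsf a}^KL_{\mathsf v}^{K(K-1)/2}S,\qquad\kappa=C_\chi(3\Lambda)^D,$$
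$$H=5^KL_{\mathsf{pool}}L_{\mathsf a}^KL_{\mathsf v}^{K(K+1)/2},\qquad H_1=HS\sqrt{C_\chi(2+\log\kappa)},\qquad H_2=HS\,C_\chi\kappa^2.$$
None of them depends on $d_h$, $d_p$ or $d_{out}$. Below, $c_D$ depends only on $D$.

**Theorem 1 (Convergence of the Outputs).** Let $\mathcal T$ be admissible and $m,n\ge1$. Let $T_1,\dots,T_m$ be independent samples from $\mathcal T$ of sizes $n_i\ge n$. Then
$$\mathbb E\sup_{\Theta\in\mathcal H}\frac1m\sum_{i=1}^m\|\Theta(T_i)-\Theta(\mathcal T)\|\le c_D\min\{H_1\psi_D(n,1),\,H_2\psi_D(n,m)\}+H\Delta_n.$$

For a fixed $\Theta$ and samples of equal size, the left side is at least the expected error on one sample. Letting $m\to\infty$ therefore gives, for any sample $T$ with at least $n$ tokens,
$$\sup_{\Theta\in\mathcal H}\mathbb E\|\Theta(T)-\Theta(\mathcal T)\|\le c_DH_2\,n^{-1/2}+H\Delta_n.\tag{1}$$

**Theorem 2 (Generalization Error).** If all $\Gamma$ classes are admissible, then
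$$\mathbb E\operatorname{Gap}\le\|\mathcal L\|_\infty\sqrt{\frac\Gamma m}+2\|\mathcal L\|_{\rm Lip}\Big(c_DH_2\,\psi_D(N,m/\Gamma)+H\Delta_N\Big).$$
We also have
$$\mathbb E\sup_{\Theta\in\mathcal H}|R_{\rm emp}-R_{\exp}|\le\|\mathcal L\|_\infty\sqrt{\frac\Gamma m}+2\|\mathcal L\|_{\rm Lip}\,\mathbb E_{n\sim P_{\ge N}}\big[c_DH_1\psi_D(n,1)+H\Delta_n\big].$$

For $m\ge\Gamma$ and every $D>0$,
$$\sqrt{\frac\Gamma m}+\psi_D(N,m/\Gamma)\ \asymp\ \Phi:=\sqrt{\frac\Gamma m}+\frac1{\sqrt N}+\Big(\frac{\Gamma}{mN^2}\Big)^{1/(2D)}.$$
Indeed, for $D\le2$ the third term of $\Phi$ is at most the second, and the logarithmic term at $D=2$ is at most the first.

The critical dimension is three. With $u=N^{-1/2}$ and $w=\sqrt{\Gamma/m}$, the third term equals $(u^2w)^{1/D}$. For $D\le3$ this is at most $\max(u,w)$. For $D>3$ it dominates both when $u=w\to0$.

**Theorem 3 (Optimality).** Let $D>0$, $K\ge1$ and $\Gamma\ge2$, and let $(\Delta_n)$ be a nonincreasing sequence in $[0,1]$. Put $d=\lfloor D\rfloor+1$, take $d_h\ge d+\lceil\log_2\Gamma\rceil$, and set all Lipschitz parameters to $1$. There exist $\Gamma$ equally likely admissible classes with $C_\chi\lesssim1$, an RPE with errors $\Delta_n$, and a $1$-Lipschitz loss bounded by $3$, such that the following holds whenever all training inputs have exactly $N\ge3$ tokens.

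(a) For $m\ge1$ independent samples from any one class $\mathcal T$,
$$\mathbb E\sup_{\Theta\in\mathcal H}\frac1m\sum_i|\Theta(T_i)-\Theta(\mathcal T)|\gtrsim\psi_D(N,m)+\Delta_N.$$

(b) For $m\ge\Gamma$,
$$\mathbb E\operatorname{Gap}\ge\mathbb E\sup_{\Theta\in\mathcal H}|R_{\rm emp}-R_\infty|\gtrsim\Phi+\Delta_N.$$

(c) For $m\ge\Gamma$,
$$\mathbb E\sup_{\Theta\in\mathcal H}|R_{\rm emp}-R_{\exp}|\gtrsim\sqrt{\frac\Gamma m}+\Big(\frac\Gamma{mN^2}\Big)^{1/(2D)}.$$
This expectation is also $\gtrsim N^{-1/2}(\log4m)^{-1/D}$, provided that $\min\{d_h,10^{-4}N\}\ge2^d\log_2(4m)$.

Thus Theorem 1 and the first bound of Theorem 2 are sharp in the number of tokens, the number of inputs, the number of classes and the RPE error, with no logarithmic loss.

### 3.1 Comparison with Earlier Bounds

**Uniform bounds.** Already at $m=1$, Theorem 1 replaces the exponent $1/(D+2)$ of Alokhina and Li by $\min(1/2,1/D)$, so their exponent is not tight for any $D$. Up to the factor $\sqrt{2+\log\kappa}$, the constant $H_1$ has the same powers of the Lipschitz parameters as theirs. We need no lower bound on $n$.

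Their token-sampling term does not decrease with $m$. By Theorem 3(a) with $m=1$, any argument that takes the worst model for each input separately stops at $N^{-1/D}$ when $D>2$. Theorem 2 goes below this, and reaches $N^{-1/2}$ in every dimension once $m$ is large.

**Transport bounds.** The exponent $1/D$ for a single input is not new. Levin et al. (2025) derive such rates for models that are Lipschitz in a Wasserstein distance. Porras-Valenzuela et al. (2026, Theorem 1) treat a dot-product attention layer on a smooth manifold. They obtain $(\log n/n)^{1/D}$ for $D\ge3$ and $(\log n)^{3/4}/\sqrt n$ for $D=2$, with constants exponential in the logit scale. Our constants are polynomial for fixed $K$ and $D$. Our factor $\log n$ at $D=2$ is necessary for general admissible spaces. On smooth surfaces with uniform measure, our proof gives $\sqrt{\log n}$ instead (Remark B.5).

**Fixed models.** Levin and Chandrasekaran (2026, Corollary 1.7) prove the rate $n^{-1/2}$ for a fixed Transformer. For a fixed attention map and sub-Gaussian tokens, Bohbot et al. (2025) obtain $n^{-1/2}$ with exponential constants, or a smaller exponent with polynomial constants. Neither work needs a lower bound on the measure of balls. Under that assumption, (1) gives the exponent $1/2$ together with polynomial constants, and Theorem 1 covers models chosen from the data.

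**Related statistical problems.** Catalano and Lavenant (2024) use one scalar Lipschitz test function for many random measures to obtain a metric with low sample complexity. The count $mn^2$ of within-sample pairs is familiar from covariance estimation for functional data (Zhang and Wang, 2016). We know of no earlier result giving the rates $\psi_D(n,m)$ or $\Phi$ for Transformers or MPNNs.

## 4 Proof Overview

The probabilistic core is a statement about Lipschitz kernels of a query and a key. Let $\hat\mu_i$ be the empirical measures of the samples in Theorem 1.

**Lemma 1 (Pair Sampling Error).** Let $\mathcal F$ be the set of maps from $\chi^2$ to the unit ball of a Euclidean space that are $1$-Lipschitz in each argument. Whatever the dimension of that space,
$$\mathbb E\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\int\big\|(\hat\mu_i-\mu)F(x,\cdot)\big\|\,d\hat\mu_i(x)\lesssim C_\chi\,\psi_D(n,m).$$

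To prove it, we decouple queries from keys and approximate $F$ on finer and finer partitions. All inputs with a query in a given cell must then use the same function of the key. Grothendieck's inequality reduces that function to a vector of signs, which removes the width.

To apply this to attention, take the states and logits of the *continuous* run. For $k<K$ put
$$U_k=L_{\mathsf v}^{-(k+1)}\,\mathsf v^{(k)}\circ h^{(k)},\qquad\Lambda_k=2^kL_{\mathsf a}^{k+1}L_{\mathsf v}^{k(k+1)/2}S,$$
so that $1\le\Lambda_k\le\Lambda_{K-1}=\Lambda$. We treat pooling as one more layer, with $g^{(K)}=0$, $U_K=L_{\mathsf v}^{-K}h^{(K)}$ and $\Lambda_K=2\Lambda$. For a sample $T$ with empirical measure $\hat\mu$, define
$$\varepsilon_k^T(x)=\big\|\hat\mu^{g_x^{(k)}}U_k-\mu^{g_x^{(k)}}U_k\big\|,\qquad\|u\|_T=\sup_{\|g\|_{\rm Lip}\le\Lambda}\hat\mu^g|u|.$$
The seminorm $\|u\|_T$ is the largest average of $|u|$ that a Lipschitz attention pattern can form. It is strong enough to carry errors through the layers. Unlike the maximum over queries, it is also controlled by the average in Lemma 1.

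**Lemma 2 (One-Layer Discretization Error).** For $0\le k\le K$,
$$\mathbb E\sup_{\Theta\in\mathcal H}\frac1m\sum_i\|\varepsilon_k^{T_i}\|_{T_i}\lesssim\Lambda_k\min\Big\{\sqrt{C_\chi(2+\log\kappa)}\,\psi_D(n,1),\ C_\chi\kappa^2\,\psi_D(n,m)\Big\}.$$

**Lemma 3 (Propagation Through the Layers).** Let $w_k=2^k/5^{k+1}$ for $k<K$, and let $w_K=(2/5)^K$. For every $\Theta\in\mathcal H$ and every sample $T$,
$$\|\Theta(T)-\Theta(\mathcal T)\|\le HS\sum_{k=0}^Kw_k\frac{\|\varepsilon_k^T\|_T}{\Lambda_k}+H\Delta(T).$$

*Proof of Theorem 1.* Average Lemma 3 over $T_1,\dots,T_m$, then take the supremum and the expectation. Apply Lemma 2 and use $\sum_kw_k\le\frac13+\frac25<1$. ∎

Theorem 2 follows by applying Theorem 1 within each class. The main step in Theorem 3 is a logit function that vanishes on every query–key pair of the training set. On the training inputs it acts as uniform attention. On new inputs it shifts the mean output by about the spacing of $mN^2/\Gamma$ points in $\chi^2$.

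### 4.1 Stable Positional Encodings

Alokhina and Li call an RPE $(\rho,R)$-stable if, for every $\tau>0$, the error on each pair of tokens is at least $Rn^{-\rho}\tau$ with probability at most $Cn^2(e^{-\tau^2}+e^{-\tau})$. Take $C\ge1$. A union bound gives $\Pr[\Delta(T)\ge Rn^{-\rho}\tau]\le2Cn^4e^{-\tau}$ for $\tau\ge1$. Integrating,
$$\mathbb E\Delta(T)\le Rn^{-\rho}\big(2+\log(2Cn^4)\big).$$
Our RPE term therefore has the same order as theirs. A deterministic error of $Rn^{-\rho}\log n$ satisfies their definition, so by Theorem 3 this order cannot be improved from stability alone.

## 5 Discussion and Outlook

Up to constants and the RPE error, a size-generalization gap of $\epsilon$ requires three things in the worst case: $\epsilon^{-2}$ inputs per class, $\epsilon^{-2}$ tokens per input, and $\epsilon^{-2D}$ token pairs per class. Together they are also sufficient. In high dimension, more inputs can therefore replace higher resolution.

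Two questions remain open. First, we have not found the best dependence on the Lipschitz parameters. For one layer, $H_2$ grows as $L_{\mathsf a}^{2D+1}$, while Proposition C.2 shows only that $L_{\mathsf a}^{D/2}$ is necessary. Second, if the test size equals the training size, our lower bound for the term $N^{-1/2}$ loses a factor $(\log4m)^{1/D}$, and we prove none for the RPE term.

The lower bounds concern the full Lipschitz class. Smaller parametric classes may converge faster.

# Appendix

**Overview.** Appendix A collects classical tools. Appendix B proves Lemmas 1–3 and Theorem 2. Appendix C proves the lower bounds.

## A Previous Results

**Grothendieck's inequality** (Vershynin, 2018, Section 3.5). For a real matrix $(M_{ij})$ and vectors $u_i,v_j$ in the unit ball of a Euclidean space,
$$\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\le2\max_{s_j\in\{\pm1\}}\sum_i\Big|\sum_jM_{ij}s_j\Big|.$$

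**Bounded differences** (Boucheron et al., 2013, Sections 2.5 and 6.1). Let $W_1,\dots,W_L$ be functions of independent variables. Suppose that changing the $b$-th variable changes each $W_l$ by at most $c_b$. Then
$$\mathbb E\max_l(W_l-\mathbb EW_l)\le\Big(\tfrac12\log L\,\sum_bc_b^2\Big)^{1/2}.$$

**Bernstein's inequality** (ibid., Section 2.8). If $|s|\le1$ and $\hat\mu$ is built from $n$ tokens, then with probability at least $1-e^{-u}$,
$$(\hat\mu-\mu)s\le\sqrt{2\mu(s^2)u/n}+2u/n.$$

**Kirszbraun's theorem.** A $1$-Lipschitz map from a subset of one Euclidean space into another extends to a $1$-Lipschitz map on the whole space.

**Binomial deviations.** A centered binomial variable $Z$ with variance $v\ge1/4$ satisfies
$$\mathbb E|Z|\ge\sqrt{v/7}.\tag{2}$$
This follows from $\mathbb EZ^4\le3v^2+v\le7v^2$ and Hölder's inequality $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$.

## B Deferred Proofs of the Main Results

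An admissible space is totally bounded, because disjoint balls of a given radius have measure bounded below. In particular, all Lipschitz functions on it are bounded.

### B.1 Analysis for One Layer

**Lemma B.1.** Let $\lambda$ be a probability measure and let $\|V\|\le B$ pointwise. For bounded $g_0,g_1$ and $g_t=(1-t)g_0+tg_1$,
$$\|\lambda^{g_1}V-\lambda^{g_0}V\|\le2B\int_0^1\lambda^{g_t}|g_1-g_0|\,dt.\tag{3}$$
For bounded $g$ and $a=e^g/\mu(e^g)$,
$$\|\lambda^gV-\mu^gV\|\le\|(\lambda-\mu)(aV)\|+B\,|(\lambda-\mu)a|.\tag{4}$$

*Proof.* For (3), integrate $\frac d{dt}\lambda^{g_t}V=\lambda^{g_t}[(g_1-g_0)(V-\lambda^{g_t}V)]$. For (4), use $\lambda(aV)=(\lambda a)\,\lambda^gV$ and $\mu a=1$ to write
$$\lambda^gV-\mu^gV=(\lambda-\mu)(aV)-\big((\lambda-\mu)a\big)\,\lambda^gV.\qquad∎$$

The second decomposition is standard in importance sampling (Agapiou et al., 2017). The first implies that hidden states stay globally Lipschitz, whatever the base measure.

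**Lemma B.2.** Run $\Theta\in\mathcal H$ on $(\lambda,\mathsf p_{\mathcal T})$, for any probability measure $\lambda$ on $\chi$, and define $U_k$ from this run as in Section 4. For $0\le k\le K$, we have $\|U_k\|\le1$ and $\|U_k\|_{\rm Lip}\le\Lambda_k$, and $g_x^{(k)}(y)$ is $\Lambda_k$-Lipschitz in each of $x$ and $y$.

*Proof.* Each state is an average of values, and $\mathsf v^{(k)}(0)=0$. By induction, $\|h^{(k)}\|\le L_{\mathsf v}^k$ and $\|U_k\|\le1$.

Put $s_k=\|h^{(k)}\|_{\rm Lip}+L_{\mathsf p}$ and $q_k=2L_{\mathsf a}L_{\mathsf v}^{k+1}\ge2$. For $k<K$, the logits of layer $k$ are $L_{\mathsf a}s_k$-Lipschitz in each variable. Thus (3) gives $\|h^{(k+1)}\|_{\rm Lip}\le q_ks_k$, and so $s_{k+1}+L_{\mathsf p}\le q_k(s_k+L_{\mathsf p})$. It follows that
$$s_k\le S\prod_{j<k}q_j=\Lambda_k/L_{\mathsf a}\qquad(k<K).$$
This proves the claim for the logits, and $\|U_k\|_{\rm Lip}\le s_k\le\Lambda_k$. Finally, $\|U_K\|_{\rm Lip}\le2L_{\mathsf a}s_{K-1}\le2\Lambda$. ∎

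### B.2 Uniform Convergence

#### B.2.1 Partitions

We use a finite version of the cube construction of Christ (1990).

**Lemma B.3.** Let $0<r\le1$, $J\ge0$ and $r_j=r4^{-j}$. There are finite Borel partitions $\mathcal J_0,\dots,\mathcal J_J$ of $\chi$, each refining the previous one, such that every $Q\in\mathcal J_j$ satisfies
$$\operatorname{diam}Q\le3r_j,\qquad\mu(Q)\ge(r_j/3)^D/C_\chi.$$

*Proof.* Let $Z_j$ be a maximal $r_j$-separated set; it is finite. Send each $x\in\chi$ to its nearest point of $Z_J$, and each point of $Z_{j+1}$ to its nearest point of $Z_j$, breaking ties by a fixed order. Let $\mathcal J_j$ consist of the fibres of the composed map $\chi\to Z_j$.

This map moves a point by at most $\sum_{i\ge j}r_i\le4r_j/3$, which gives the diameter bound. Before its last step, it has moved the point by at most $r_j/3$. So if $z\in Z_j$ and $\operatorname{dist}(x,z)<r_j/6$, the last step starts at distance less than $r_j/2$ from $z$ and must end at $z$. The fibre of $z$ therefore contains $B_{r_j/6}(z)$. ∎

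#### B.2.2 Sampling of pairs: proof of Lemma 1

The proof combines three known tools. These are decoupling by a random subset (Vershynin, 2018, Section 6.1), Grothendieck's inequality followed by a union bound (Guédon and Vershynin, 2016), and multiscale approximation (Dudley, 1969; Weed and Bach, 2019).

**Decoupling.** Let $X_{ib}$ be the tokens of $T_i$, and put $\bar F(x,y)=F(x,y)-\mu F(x,\cdot)$. The $i$-th summand in the lemma is
$$n_i^{-2}\sum_b\Big\|\sum_{b'}\bar F(X_{ib},X_{ib'})\Big\|.$$
Deleting the terms with $b'=b$ changes it by at most $2/n$. If $E_i$ is a uniformly random subset of $\{1,\dots,n_i\}$, then
$$\sum_{b'\ne b}\bar F(X_{ib},X_{ib'})=4\,\mathbb E_{E_i}\Big[\mathbf 1_{b\in E_i}\sum_{b'\notin E_i}\bar F(X_{ib},X_{ib'})\Big].$$
For fixed sets $E_i$, define
$$\alpha_i=\frac1{n_i}\sum_{b\in E_i}\delta_{X_{ib}},\qquad\zeta_i=\frac1{n_i}\sum_{b\notin E_i}(\delta_{X_{ib}}-\mu),\qquad[F]=\frac1m\sum_i\int\|\zeta_iF(x,\cdot)\|\,d\alpha_i(x).$$
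By Jensen's inequality, the quantity in the lemma is at most $2/n+4\max_{(E_i)}\mathbb E\sup_F[F]$.

Fix the sets $E_i$ from now on. The families $(\alpha_i)$ and $(\zeta_i)$ are then independent. Also, $[\,\cdot\,]$ is a seminorm with $[F]\le2\sup\|F\|$.

**One scale.** Take a partition of $\chi$ into $M$ cells. Let $G$ be constant on products of cells, with $\|G\|\le1$. Then
$$m[G]=\sum_Q\sum_i\alpha_i(Q)\Big\|\sum_{Q'}\zeta_i(Q')G(Q,Q')\Big\|.$$
Fix $Q$, write each norm as an inner product with a unit vector, and apply Grothendieck's inequality to the matrix $(\alpha_i(Q)\zeta_i(Q'))_{i,Q'}$. This gives
$$m\sup_G[G]\le2\sum_Q\max_sW_{Q,s},\qquad W_{Q,s}=\sum_i\alpha_i(Q)\,|\zeta_is|,$$
where $s$ runs over the $2^M$ functions $\chi\to\{\pm1\}$ that are constant on cells.

Condition on $(\alpha_i)$. The variable $\zeta_is$ is centered with variance at most $1/n$, so $\mathbb E|\zeta_is|\le n^{-1/2}$. Changing one token $X_{ib}$ with $b\notin E_i$ changes $W_{Q,s}$ by at most $2\alpha_i(Q)/n_i$. The squares of these bounds sum to at most $\frac4n\sum_i\alpha_i(Q)^2$. By bounded differences,
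$$\mathbb E\big[\max_sW_{Q,s}\mid(\alpha_i)\big]\le\frac1{\sqrt n}\sum_i\alpha_i(Q)+\Big(\frac{2M}n\sum_i\alpha_i(Q)^2\Big)^{1/2}.$$
We have $\sum_Q\alpha_i(Q)\le1$ and $\mathbb E\alpha_i(Q)^2\le\mu(Q)^2+\mu(Q)/n$. Jensen's inequality and Cauchy–Schwarz give
$$\sum_Q\mathbb E\Big(\sum_i\alpha_i(Q)^2\Big)^{1/2}\le\sqrt m\sum_Q\Big(\mu(Q)+\sqrt{\mu(Q)/n}\Big)\le\sqrt m\,\big(1+\sqrt{M/n}\big).$$
Therefore
$$\mathbb E\sup_G[G]\le3\Big(\frac1{\sqrt n}+\sqrt{\frac M{mn}}+\frac M{n\sqrt m}\Big).\tag{5}$$

**Summing the scales.** Put $t=n\sqrt m$, and let $J\ge0$ be the largest integer with $4^{JD}\le t$. Apply Lemma B.3 with $r=1$, so that $|\mathcal J_j|\le3^DC_\chi4^{jD}$. Choose a representative in every cell, and let $F_j(x,y)$ be the value of $F$ at the level-$j$ representatives of $x$ and $y$.

Then $\|F-F_j\|\le6\cdot4^{-j}$. The difference $F_j-F_{j-1}$ is constant on products of level-$j$ cells and has norm at most $30\cdot4^{-j}$. Write $F=F_0+\sum_{j=1}^J(F_j-F_{j-1})+(F-F_J)$, and apply (5) to every term but the last:
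$$\mathbb E\sup_F[F]\lesssim t^{-1/D}+C_\chi\Big(\frac1{\sqrt n}+\underbrace{\frac1{\sqrt{mn}}\sum_{j=0}^J4^{j(D/2-1)}}_{\Sigma_1}+\underbrace{\frac1t\sum_{j=0}^J4^{j(D-1)}}_{\Sigma_2}\Big).$$

- If $D<2$, then $t^{-1/D}\le n^{-1/2}$ and $\Sigma_1\lesssim n^{-1/2}$. Since $4^{jD}/t\le(4^{jD}/t)^{1/2}$, also $\Sigma_2\lesssim t^{-1/2}\le n^{-1/2}$.
- If $D=2$, then $\Sigma_2\lesssim t^{-1/2}\le n^{-1/2}$ and $\Sigma_1\lesssim(1+\log n+\log m)/\sqrt{mn}\lesssim\psi_2(n,m)$.
- If $D>2$, then $\Sigma_2\lesssim t^{-1/D}$ and $\Sigma_1\lesssim(mn)^{-1/2}t^{1/2-1/D}\le t^{-1/D}$.

As $t^{-1/D}=(mn^2)^{-1/(2D)}$, the lemma follows. ∎

#### B.2.3 Aggregation error: proof of Lemma 2

We begin with a single input.

**Lemma B.4.** Let $\ell\ge1$ and $\kappa_\ell=C_\chi(3\ell)^D$. For a sample of $n$ tokens,
$$\mathbb E\sup_{g,U}\|\hat\mu^gU-\mu^gU\|\lesssim\ell\sqrt{C_\chi(2+\log\kappa_\ell)}\ \psi_D(n,1),$$
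where the supremum is over all $\ell$-Lipschitz $g$ and $U$ with $\|U\|\le1$.

*Proof.* Put $n_*=n/(\kappa_\ell(2+\log\kappa_\ell))$ and $\beta=1/\max(2,D)$. Then
$$n_*^{-\beta}\le3\ell\sqrt{C_\chi(2+\log\kappa_\ell)}\,n^{-\beta}.$$
It therefore suffices to prove a bound $\lesssim n_*^{-\beta}$, with an extra factor $1+\log n$ if $D=2$. The supremum is at most $2$, so we may assume $n_*\ge1$.

Let $J$ be the largest integer with $4^{JD}\le n_*$, and apply Lemma B.3 with $r=1/\ell$. Cells of level $j$ have measure at least $4^{-jD}/\kappa_\ell$. Define
$$Y_j=\max_{I\in\mathcal J_0}\frac1{\mu(I)}\sum_{Q\in\mathcal J_j,\ Q\subset I}|\hat\mu(Q)-\mu(Q)|.$$

Let $a=e^g/\mu(e^g)$ and $a_I=\sup_Ia$. The oscillation of $g$ on $I\in\mathcal J_0$ is at most $3$, so $\sum_Ia_I\mu(I)\le e^3$. Let $\phi$ be either $a$ or $aU$. On $I$, this function is bounded by $a_I$ and is $2\ell a_I$-Lipschitz. Its level-$j$ piecewise constant approximation is thus within $6\cdot4^{-j}a_I$ of it on $I$. Telescoping, and using $\hat\mu(I)\le(1+Y_0)\mu(I)$ for the remainder, we get
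$$\|(\hat\mu-\mu)\phi\|\le\sum_Ia_I\mu(I)\Big(Y_0+30\sum_{j=1}^J4^{-j}Y_j+6\cdot4^{-J}(2+Y_0)\Big).$$
By (4), the supremum in the lemma is $\lesssim4^{-J}+\sum_{j=0}^J4^{-j}Y_j$.

It remains to bound $Y_j$. A cell $I\in\mathcal J_0$ contains $M_I\le\kappa_\ell4^{jD}\mu(I)$ cells of level $j$. The sum in the definition of $Y_j$ is the maximum of $(\hat\mu-\mu)s$ over $2^{M_I}$ functions $s$ with $|s|=\mathbf 1_I$. For $\tau\ge0$, apply Bernstein's inequality to each of them with $u=M_I+\log\kappa_\ell+\tau$. Since $|\mathcal J_0|\le\kappa_\ell$, the total failure probability is at most $e^{-\tau}$. Moreover,
$$\frac u{n\mu(I)}\le z:=(1+\tau)\frac{4^{jD}}{n_*}.$$
Hence $\Pr[Y_j>\sqrt{2z}+2z]\le e^{-\tau}$. As $4^{jD}\le n_*$, integration gives $\mathbb EY_j\lesssim(4^{jD}/n_*)^{1/2}$. The expected supremum is therefore
$$\lesssim n_*^{-1/D}+n_*^{-1/2}\sum_{j=0}^J4^{j(D/2-1)},$$
which has the required order. ∎

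*Proof of Lemma 2.* For the first bound, use $\|\varepsilon_k^T\|_T\le\sup_x\varepsilon_k^T(x)$. By Lemma B.2, we may apply Lemma B.4 with $\ell=\Lambda_k$ to each input. Here $\kappa_\ell\le2^D\kappa$ and $\psi_D(n_i,1)\le2\psi_D(n,1)$.

For the second bound, take the partition $\mathcal J_0$ of Lemma B.3 with $r=1/\Lambda$. Its cells have diameter at most $3/\Lambda$ and measure at least $1/\kappa$. For every probability measure $\lambda$, every $\Lambda$-Lipschitz $g$ and every $y\in I\in\mathcal J_0$,
$$e^{g(y)}/\lambda(e^g)\le e^3/\lambda(I).\tag{6}$$
Call $T_i$ *bad* if $\hat\mu_i(I)<\mu(I)/2$ for some $I$. By Chebyshev's inequality, this has probability at most $\sum_I4/(n\mu(I))\le4\kappa^2/n$. From (6) and $\varepsilon_k^{T_i}\le2$,
$$\|\varepsilon_k^{T_i}\|_{T_i}\le2e^3\kappa\;\hat\mu_i\varepsilon_k^{T_i}+2\cdot\mathbf 1\{T_i\text{ is bad}\}.\tag{7}$$

Now let $a(x,y)=e^{g_x^{(k)}(y)}/\mu(e^{g_x^{(k)}})$. This kernel depends on $\Theta$ but not on $i$. Each $g_x^{(k)}$ is $\Lambda$-Lipschitz, so $a\le e^3\kappa$ by (6). By Lemma B.2, $\log a$ is $2\Lambda_k$-Lipschitz in $x$ and $\Lambda_k$-Lipschitz in $y$. Using $|e^u-e^v|\le\max(e^u,e^v)|u-v|$, we see that
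$$\frac{a(x,y)}{2e^3\kappa\Lambda_k}\quad\text{and}\quad\frac{a(x,y)U_k(y)}{2e^3\kappa\Lambda_k}$$
both satisfy the hypotheses of Lemma 1. That lemma and (4) give
$$\mathbb E\sup_\Theta\frac1m\sum_i\hat\mu_i\varepsilon_k^{T_i}\lesssim\kappa\Lambda_kC_\chi\psi_D(n,m).$$
Insert this into (7), and use $1/n\le\psi_D(n,m)$. ∎

**Remark B.5.** In the last step, one can replace Lemma 1 by $\|(\hat\mu-\mu)F(x,\cdot)\|\le W_1(\hat\mu,\mu)$, where $W_1$ is the Wasserstein distance. For $m=1$, the discretization term of Theorem 1 is then $\lesssim H_2(\mathbb EW_1(\hat\mu,\mu)+1/n)$. For the uniform measure on a closed connected smooth surface, $\mathbb EW_1=O(\sqrt{\log n/n})$ (Ambrosio et al., 2019).

#### B.2.4 Layers: proof of Lemma 3

We compare three runs. Plain symbols denote the run on $(\mu,\mathsf p_{\mathcal T})$, tildes denote the run on $(\hat\mu,\mathsf p_{\mathcal T})$, and hats denote the run on $T$. Lemma B.2 applies to the first two.

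**Changing the measure.** Put $\xi_k(x)=\|\tilde h^{(k)}(x)-h^{(k)}(x)\|$. Let $V,\tilde V$ be the values and $g,\tilde g$ the logits of layer $k<K$. Then
$$\tilde h^{(k+1)}(x)-h^{(k+1)}(x)=\hat\mu^{\tilde g_x}(\tilde V-V)+\big(\hat\mu^{\tilde g_x}V-\hat\mu^{g_x}V\big)+\big(\hat\mu^{g_x}V-\mu^{g_x}V\big).$$
Every convex combination of $g_x$ and $\tilde g_x$ is $\Lambda$-Lipschitz, and $|\tilde g_x(y)-g_x(y)|\le L_{\mathsf a}(\xi_k(x)+\xi_k(y))$. Applying (3) to the middle term gives
$$\xi_{k+1}(x)\le L_{\mathsf v}\|\xi_k\|_T+2L_{\mathsf a}L_{\mathsf v}^{k+1}\big(\xi_k(x)+\|\xi_k\|_T\big)+L_{\mathsf v}^{k+1}\varepsilon_k^T(x).$$
The seminorm is monotone and $\|1\|_T=1$. Hence
$$\|\xi_{k+1}\|_T\le5L_{\mathsf a}L_{\mathsf v}^{k+1}\|\xi_k\|_T+L_{\mathsf v}^{k+1}\|\varepsilon_k^T\|_T,\qquad\xi_0=0.$$
The outputs of the two runs differ by at most $L_{\mathsf{pool}}(\|\xi_K\|_T+L_{\mathsf v}^K\|\varepsilon_K^T\|_T)$. After unrolling the recursion, the coefficient of $\|\varepsilon_k^T\|_T$ for $k<K$ is
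$$L_{\mathsf{pool}}(5L_{\mathsf a})^{K-1-k}L_{\mathsf v}^{K(K+1)/2-k(k+1)/2}=HSw_k/\Lambda_k.$$
For $k=K$ it is $L_{\mathsf{pool}}L_{\mathsf v}^K=HSw_K/\Lambda_K$.

**Changing the RPE.** Put $\eta_k=\max_b\|\hat h^{(k)}(b)-\tilde h^{(k)}(X_b)\|$. Apply (3) to the uniform measure on the token indices:
$$\eta_{k+1}\le L_{\mathsf v}\eta_k+2L_{\mathsf a}L_{\mathsf v}^{k+1}\big(2\eta_k+\Delta(T)\big).$$
Thus $\eta_{k+1}+\Delta(T)\le5L_{\mathsf a}L_{\mathsf v}^{k+1}(\eta_k+\Delta(T))$. Since $\eta_0=0$, the outputs of these two runs differ by at most $L_{\mathsf{pool}}\eta_K\le H\Delta(T)$. ∎

### B.3 Generalization Bound

*Proof of Theorem 2.* Let $m_\gamma$ be the number of training inputs of class $\gamma$. For every $\Theta$ and every $N\le n\le\infty$,
$$|R_{\rm emp}-R_n|\le\frac{\|\mathcal L\|_{\rm Lip}}m\sum_i\|\Theta(T_i)-\Theta(\mathcal T_{\gamma_i})\|+\|\mathcal L\|_\infty\sum_\gamma\Big|\frac{m_\gamma}m-\nu_\gamma\Big|+|R_\infty-R_n|.$$

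**First term.** Condition on all classes and sizes, and apply Theorem 1 within each nonempty class. The function $t\mapsto t\,\psi_D(N,t)$, extended by $0$ at $t=0$, is concave. Hence
$$\sum_\gamma\frac{m_\gamma}m\psi_D(N,m_\gamma)\le\psi_D(N,m/\Gamma).$$
The expected supremum of the first term is therefore at most $\|\mathcal L\|_{\rm Lip}(c_DH_2\psi_D(N,m/\Gamma)+H\Delta_N)$.

**Second term.** We have $\sum_\gamma\mathbb E|m_\gamma/m-\nu_\gamma|\le\sum_\gamma\sqrt{\nu_\gamma/m}\le\sqrt{\Gamma/m}$.

**Third term.** This term is deterministic. By (1), it is at most $\|\mathcal L\|_{\rm Lip}(c_DH_2N^{-1/2}+H\Delta_N)$ for every $\Theta$ and $n$.

Adding the three estimates proves the first bound. For the second bound, use the same decomposition with $R_{\exp}$ in place of $R_n$. Apply Theorem 1 with $m=1$ to each training input and to the test input, and average over their sizes. ∎

## C Lower Bounds

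### C.1 The construction

**The space.** Let $\theta=2^{-d/D}<1/2$. Let $\chi$ be the set of sequences $x=(x_0,x_1,\dots)$ with $x_j\in\{\pm1\}^d$, and let $\mu$ be the uniform product measure. Put $\operatorname{dist}(x,y)=\theta^j$, where $j$ is the first index at which $x$ and $y$ differ.

A *cylinder of level $j$* fixes $x_0,\dots,x_{j-1}$ and has measure $2^{-dj}=\theta^{jD}$. The ball $B_r(x)$ is a cylinder whose level is the least $j$ with $\theta^j<r$. Hence
$$(\theta r)^D\le\mu(B_r(x))\le r^D\qquad(0<r\le1),\tag{8}$$
and we may take $C_\chi=(2/\theta)^D$. Let $A$ be the set where the first coordinate of $x_0$ is $+1$. Then $\mu(A)=1/2$ and $\operatorname{dist}(A,A^c)=1$.

**The classes.** Define $\iota(x)=\frac{1-\theta}{2\sqrt d}\sum_j\theta^jx_j\in\mathbb R^d$ and $c_1=\frac{1-2\theta}{4\sqrt d}$. Summing geometric series gives
$$c_1\le\|\iota(x)\|\le\tfrac12,\qquad c_1\operatorname{dist}(x,y)\le\|\iota(x)-\iota(y)\|\le\operatorname{dist}(x,y).$$
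By comparing volumes, the ball of radius $1/2$ in $\mathbb R^{\lceil\log_2\Gamma\rceil}$ contains points $u_1,\dots,u_\Gamma$ at mutual distances at least $1/4$. Class $\gamma$ has the space above and features $\mathrm f_\gamma(x)=(\iota(x),u_\gamma,0)\in\mathbb R^{d_h}$. It is admissible.

The RPE is scalar, with $\mathsf p_{\mathcal T}\equiv0$, and $\mathsf p_T\equiv\Delta_n$ on inputs of size $n$. The labels are distinct numbers in $[-2,-1]$, and $\mathcal L(u,y)=\min\{|u-y|,3\}$.

**Lemma C.1.** Put $c_0=c_1/2$. For each class, let $g_\gamma:\chi^2\times\mathbb R\to[-1,1]$ be $1$-Lipschitz in each argument, and let $V_\gamma:\chi\to\mathbb R^{d_h}$ be $1$-Lipschitz with $\|V_\gamma\|\le1$. Let $\Pi:\mathbb R^{d_h}\to\mathbb R$ be $1$-Lipschitz. Then some $\Theta\in\mathcal H$ has output
$$\Pi\Big(c_0\int\lambda^{c_0g_\gamma(x,\cdot,p)}V_\gamma\,d\lambda(x)\Big)$$
on every input of class $\gamma$ with measure $\lambda$ and constant RPE $p$.

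*Proof.* Prescribe
$$\mathsf{logit}^{(0)}(\mathrm f_\gamma(x),\mathrm f_\gamma(y),p)=c_0g_\gamma(x,y,p),\qquad\mathsf v^{(0)}(\mathrm f_\gamma(y))=c_0V_\gamma(y),\qquad\mathsf v^{(0)}(0)=0.$$
Within one class, these maps have Lipschitz constant at most $\sqrt3c_0/c_1\le1$. Features of different classes are at distance at least $c_1$ from each other and from $0$, while the prescribed values differ by at most $2c_0=c_1$. So both maps are $1$-Lipschitz, and they extend by Kirszbraun's theorem.

In later layers use zero logits and identity values, which preserve the mean state. Take $\mathsf{pool}=\Pi$. ∎

A scalar $V_\gamma$ is placed in the first coordinate. Unless stated otherwise, $g_\gamma=0$ and $\Pi$ reads that coordinate.

### C.2 Proof of Theorem 3

Let
$$G_n(\Theta)=\frac1m\sum_i\Theta(T_i)-\mathbb E_T\,\Theta(T),$$
where $T$ is a fresh input of size $n$ from a random class, taken to be continuous if $n=\infty$.

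All models below have outputs in $[-1,1]$, where $\mathcal L(u,y)=u-y$. So $R_{\rm emp}-R_n$ differs from $G_n$ by a term that does not depend on the model. For any two such models, which may depend on the training set,
$$\sup_{\mathcal H}|R_{\rm emp}-R_n|\ge\tfrac12|G_n(\Theta)-G_n(\Theta')|.\tag{9}$$
When only one class is used, the right side of (9) with $n=\infty$ is also a lower bound for the supremum in (a). For part (a), read $\Gamma=1$ in Step 1. If no second model is named, $\Theta'$ is the zero model. It suffices to obtain each term of the theorem separately.

For $0\le\phi\le1$ that is $1$-Lipschitz in each argument, and may depend on the class, let $\Theta_\phi$ be the model with $g=\mathbf 1_A(y)\phi(x,y,p)$ and $V=\mathbf 1_A$. For a fixed query $x$, put $u=\int_A(e^{c_0\phi(x,y,p)}-1)\,d\lambda(y)\le e-1$. The attention weight of $A$ exceeds $\lambda(A)$ by
$$\frac{\lambda(A)+u}{1+u}-\lambda(A)=\frac{u\,\lambda(A^c)}{1+u}.$$
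Since $e^t-1\ge t$, on every input we have
$$\Theta_\phi-\Theta_0\ge\frac{c_0^2}e\iiint\phi(x,y,p)\,\mathbf 1_A(y)\,\mathbf 1_{A^c}(z)\,d\lambda(x)\,d\lambda(y)\,d\lambda(z).\tag{10}$$

**Step 1: token pairs.** We use a function that vanishes on all observed points, as in classical lower bounds for quadrature (Bakhvalov, 1959). Here the points are pairs.

Let $S_\gamma\subset\chi^2$ be the set of all pairs $(X_{ib},X_{ib'})$ with $\gamma_i=\gamma$. Define
$$\phi_\gamma(x,y)=\min_{(s,t)\in S_\gamma}\max\{\operatorname{dist}(x,s),\operatorname{dist}(y,t)\},$$
with $\phi_\gamma=1$ if $S_\gamma$ is empty. Then $\Theta_\phi(T_i)=\Theta_0(T_i)$ for every training input.

Put $r=(8mN^2/\Gamma)^{-1/(2D)}$. At least half of the classes have $m_\gamma\le2m/\Gamma$. For these classes, (8) gives
$$(\mu\otimes\mu)\{\phi_\gamma<r\}\le|S_\gamma|\,r^{2D}\le1/4.$$
So the integral in (10) is at least $r/8$ when $\lambda=\mu$. For a fresh sample of $n\ge3$ tokens, at least $2/9$ of the index triples have distinct entries. The expected integral is then at least $r/36$. The other classes contribute nonnegative amounts. Thus, for every training set and every $3\le n\le\infty$,
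$$G_n(\Theta_0)-G_n(\Theta_\phi)\gtrsim\big(\Gamma/(mN^2)\big)^{1/(2D)}.$$

**Step 2: class frequencies.** Take $V_\gamma\equiv\operatorname{sign}(m_\gamma/m-1/\Gamma)$. Then $G_n=c_0\sum_\gamma|m_\gamma/m-1/\Gamma|$ for every $n$. Each $m_\gamma$ has variance at least $m/(2\Gamma)\ge1/2$, so (2) gives $\mathbb EG_n\gtrsim\sqrt{\Gamma/m}$.

**Step 3: tokens per input.** Take $V=\mathbf 1_A$ and $\Pi(u)=|u_1-c_0/2|$. The continuous output is $0$. By (2),
$$\mathbb EG_\infty=c_0\,\mathbb E|\hat\mu(A)-\tfrac12|\gtrsim N^{-1/2}.$$

**Step 4: the RPE.** Take $\phi(x,y,p)=\min\{|p|,1\}$. The models $\Theta_\phi$ and $\Theta_0$ agree on continuous inputs. By (10),
$$\mathbb E\big[G_\infty(\Theta_\phi)-G_\infty(\Theta_0)\big]\ge\frac{c_0^2}e\Delta_N\,\mathbb E[\hat\mu(A)\hat\mu(A^c)]\ge\frac{c_0^2}{6e}\Delta_N.$$

Steps 1–4 prove (b). Steps 1, 3 and 4 prove (a) for $D\ne2$. Steps 1 and 2 with $n=N$ prove the first claim of (c).

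**Step 5: the logarithm at $D=2$.** Here $d=3$ and $\theta=8^{-1/2}$. Let $\bar\mu$ be the empirical measure of all $mN$ tokens, and let $J=\lfloor\log_8(mN)\rfloor$. Put
$$V=\frac12\sum_{j=1}^J\theta^j\sum_{Q\text{ of level }j}\operatorname{sign}\big(\bar\mu(Q)-\mu(Q)\big)\mathbf 1_Q.$$
Then $|V|\le1$. Two points at distance $\theta^j$ share their cylinders up to level $j$, so their values differ by at most $\theta^{j+1}/(1-\theta)\le\theta^j$. Hence $V$ is $1$-Lipschitz. By (2),
$$\mathbb EG_\infty=\frac{c_0}2\sum_{j=1}^J\theta^j\sum_Q\mathbb E|\bar\mu(Q)-\mu(Q)|\gtrsim\sum_{j=1}^J8^{-j/2}\,8^j\sqrt{\frac{8^{-j}}{mN}}=\frac J{\sqrt{mN}}.$$
Together with Step 3, this gives the term $(mN)^{-1/2}\log N$ and completes (a).

**Step 6: equal training and test sizes.** Let $j\ge1$ be the least integer with $q:=2^{dj}\ge\log_2(4m)$. By assumption, $q\le d_h$ and $q\le\epsilon^2N$, where $\epsilon=1/100$.

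Index the first $q$ coordinate vectors $\mathbf e_Q$ by the cylinders $Q$ of level $j$. Set $V(x)=\theta^j\mathbf e_Q$ for $x\in Q$. This map is $1$-Lipschitz, because $\sqrt2\,\theta^j\le\theta^{j-1}$. An input with vector of cylinder counts $\mathbf k$ has pooled state $c_0q^{-1/D}\mathbf k/N$. Let $\Pi$ be the distance to the set of the $m$ pooled training states, truncated at $1$. All training outputs are then $0$.

We claim that a fresh count vector lies within $\epsilon\sqrt N$ of any given vector with probability at most $1/(2m)$.

The counts have the law of $q$ independent Poisson variables of mean $N/q\ge1$, conditioned to have sum $N$. By Stirling's bounds, every atom of such a variable has mass at most $\sqrt{q/N}$, and the conditioning event has probability at least $1/(e\sqrt N)$. So each value of $\mathbf k$ has probability at most $e\sqrt q\,(q/N)^{(q-1)/2}$.

A value of $\mathbf k$ is determined by its first $q-1$ coordinates. For the values within $\epsilon\sqrt N$ of the given vector, the unit cubes centered at these coordinates lie in a ball of radius $2\epsilon\sqrt N$ in $\mathbb R^{q-1}$. That ball has volume at most $(8\pi e\epsilon^2N/(q-1))^{(q-1)/2}$. Since $q\ge2$, the probability in question is at most
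$$e\sqrt q\,(12\epsilon)^{q-1}\le2^{1-q}\le\frac1{2m},$$
as claimed.

By a union bound over the training inputs, a fresh output is at least $c_0\epsilon\,q^{-1/D}N^{-1/2}$ with probability at least $1/2$. Hence $|G_N|\gtrsim N^{-1/2}(\log4m)^{-1/D}$, which completes (c). ∎

### C.3 Dependence on the logit scale

**Proposition C.2.** In the construction above, raise $L_{\mathsf a}$ to any value at least $1/c_0$. Then some fixed $\Theta\in\mathcal H$, which ignores the RPE, satisfies
$$\liminf_{n\to\infty}\sqrt n\ \mathbb E_{T\sim_n\mathcal T}|\Theta(T)-\Theta(\mathcal T)|\gtrsim L_{\mathsf a}^{D/2}.$$

*Proof.* Flipping the first coordinate of $x_0$ is a measure-preserving isometry that exchanges $A$ and $A^c$. Choose $z\in A$ and let $z'$ be its image. Apply Lemma C.1 with $g(y)=-\operatorname{dist}(y,\{z,z'\})$ and $V=\mathbf 1_A$, and multiply the first logit map by $L_{\mathsf a}$.

Put $\ell=c_0L_{\mathsf a}\ge1$ and $a=e^{\ell g}/\mu(e^{\ell g})$. By symmetry $\mu(a\mathbf 1_A)=1/2$, so
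$$\Theta(T)-\Theta(\mathcal T)=c_0\,\frac{\hat\mu\big(a(\mathbf 1_A-\tfrac12)\big)}{\hat\mu a}.$$
After multiplication by $\sqrt n$, this converges in law to a centered Gaussian with variance $c_0^2\mu(a^2)/4$. By (8),
$$\mu(e^{\ell g})=\int_0^\infty e^{-t}\mu\{-\ell g<t\}\,dt\lesssim\ell^{-D},\qquad\mu(e^{2\ell g})\ge e^{-1}\mu\big(B_{1/(2\ell)}(z)\big)\gtrsim\ell^{-D}.$$
Hence $\mu(a^2)\gtrsim\ell^D$. The claim follows because the expected absolute value is lower semicontinuous under convergence in law. ∎
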